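# An elementary proof of the formula for the number of TAP solutions in p-spin interaction spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieger's saddle point formula for $\alpha(T)=\lim N^{-1}\ln\langle N_s\rangle$, where $N_s$ is the number of solutions of the TAP equations of the Ising $p$-spin model, is proved for all $p\ge2$ and $T>0$. The saddle point is identified as a max–min. The modulus of the Jacobian determinant is retained and is controlled by two moments that can be summed exactly. The Gross–Mézard value at zero temperature and the value $\ln2$ for $p\to\infty$ follow. For $p>2$ the self-overlap jumps at the transition, but $\alpha(T)$ is continuous, contrary to the original numerical finding.

## I. Introduction

The metastable states of a mean-field spin glass are described by the equations of Thouless, Anderson and Palmer (TAP) [1]. Bray and Moore [2] calculated the mean number of solutions for pair interactions, and Rieger [3] extended their formula to $p$-spin interactions (see also [4]). These calculations are formal. They drop the modulus of a determinant, evaluate it with replicas, and choose one of several saddle points.

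Parts of the problem have since been treated rigorously. For $p=2$, Fan, Mei and Montanari [5] proved an upper bound, away from the origin and the boundary of the cube, by free probability and large deviation theory. Belius, Concetti and Genovese [6], building on [5,7], obtained the determinant for $p=2$ from resolvent estimates and free convolution, and left the count itself to later work. Boursier [8] proved a lower bound for a generalized TAP functional, and McKenna and Wu [9] counted locally optimal spin configurations. We know of no earlier complete proof of the formula of [3].

Here we prove that formula for the original Hamiltonian, counting all solutions. No limiting eigenvalue density is needed. The determinant of a diagonal matrix plus Gaussian noise has a first and a second moment that agree up to a power of $N$, and both follow from the sum over permutations.

Several ingredients are known. The first moment formula is classical [10]. Second moments by cycle counting appear in [11], and the resummation over matchings that we use appears, for a scalar diagonal, in work of Koehler and Leung [12]. The imaginary shift in Appendix A is used in [5,6]. The minimum in (5), and the role of the small eigenvalue near $m=0$, are found for $p=2$ in [6]. Celentano [13] applied the Sudakov–Fernique inequality to TAP Hessians.

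Section II states and proves the formula. Section III derives its consequences, two of which correct numerical conclusions of [3], and Section IV discusses them. Two Gaussian estimates are placed in the appendices.

## II. Number of TAP solutions

Fix an integer $p\ge2$ and $\beta=1/T$. As in the final formula of [3], the external field is zero. Let
$$h(m)=\beta\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}m_{i_1}\cdots m_{i_p},\qquad m\in(-1,1)^N,$$
with independent centered Gaussian couplings of variance $p!/(2N^{p-1})$. Brackets denote expectation and a bar denotes the average over sites. Put
$$x_i=\tanh^{-1}m_i,\qquad k_i=1-m_i^2,\qquad q=\overline{m^2},$$
$$\mu=\beta^2p/2,\qquad s=\mu q^{p-1},\qquad t=(p-1)\mu q^{p-2},\qquad \kappa=t(1-q).$$
Then $N_s$ is the number of solutions of the TAP equations
$$\nabla h(m)=g(m),\qquad g_i=x_i+\kappa m_i. \tag{1}$$
Constants $c,K>0$ may depend on $p$, $\beta$ and fixed cutoffs, but not on $N$ or $m$.

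We use three textbook facts.

* *Kac–Rice formula* [14]. Let $G$ be a smooth Gaussian map from an open subset of $\mathbb R^N$ to $\mathbb R^N$, with nonsingular covariance at each point. Its zeros have mean density equal to the density of $G(m)$ at $0$ times $\langle|\det G'(m)|\mid G(m)=0\rangle$.
* *Concentration* [15]. An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\langle e^{\lambda(f-\langle f\rangle)}\rangle\le e^{\lambda^2L^2/2}$.
* *Sudakov–Fernique inequality* [16]. If two continuous Gaussian processes on a compact set have equal means, the one whose increments all have smaller variance has the smaller expected maximum.

Let $V$ be the covariance of $\nabla h(m)$, let $\Gamma=g\cdot V^{-1}g$, and let $A$ be the Jacobian of $g-\nabla h$ conditioned on (1). The mean density of solutions is
$$\rho(m)=\frac{e^{-\Gamma/2}}{\sqrt{\det 2\pi V}}\,\langle|\det A|\rangle . \tag{2}$$
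Appendix B shows that, almost surely, $m=0$ is the only solution at which $V$ is singular.

To describe the determinant, define for $B\ge0$
$$F(B)=\overline{\ln(1+Bk)}-B(1-q)+\frac{B^2}{2t},\qquad 
F'(B)=B\Big[\frac1t-\overline{\Big(\frac{k^2}{1+Bk}\Big)}\Big]. \tag{3}$$
The square bracket increases with $B$. Hence $F$ has a unique minimizer $B_*$, and $B_*=0$ exactly when Plefka's condition [17] $t\,\overline{k^2}\le1$ holds. In all cases $F'(B_*)=0$ and the bracket is nonnegative at $B_*$. With $z=\kappa-B_*$ and $b_j=k_j^{-1}+B_*\ge1$, this gives
$$z=t\,\overline{b^{-1}},\qquad \chi:=t\,\overline{b^{-2}}\le1. \tag{4}$$
The size of the determinant will be
$$\mathcal D=e^{Nz^2/2t}\prod_jb_j=\min_{B\ge0}\;e^{N(\kappa-B)^2/2t}\prod_j(k_j^{-1}+B). \tag{5}$$

We first treat the matrix $X=D-W$. Here $D=\mathrm{diag}(k_j^{-1}+\kappa)=\mathrm{diag}(b_j+z)$. The matrix $W$ is symmetric, with independent centered Gaussian entries of variance $\tau=t/N$ above the diagonal and $2\tau$ on it.

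**Lemma 1.** *For $\epsilon\ge0$,*
$$\langle|\det(X+i\epsilon)|^2\rangle\le KN^3(1+\epsilon)^{2N}\mathcal D^2 .$$
*If $\chi\le1-\delta$ with $\delta>0$ fixed, then $\langle\det X\rangle\ge\mathcal D/2$ for large $N$.*

*Proof.* Let $E_S$ be the mean determinant of $X+i\epsilon$ with the rows and columns in $S$ removed. Only involutions contribute, and each transposition gives a factor $-\tau$. For a centered Gaussian $\zeta$ of variance $\tau$, Wick's rule therefore gives
$$E_S=\Big\langle\prod_{j\notin S}(b_j+z+i\epsilon+i\zeta)\Big\rangle
=e^{z^2/2\tau}\Big\langle e^{-iz\zeta/\tau}\prod_{j\notin S}(b_j+i\epsilon+i\zeta)\Big\rangle . \tag{6}$$
The second form comes from the contour shift $\zeta\to\zeta+iz$.

By (4), $z/\tau=\sum_j1/b_j$, so
$$\langle\det X\rangle=\mathcal D\,\Big\langle\prod_j(1+i\zeta/b_j)e^{-i\zeta/b_j}\Big\rangle .$$
Write $\zeta=\sqrt\tau\gamma$. The product has modulus at most $e^{\chi\gamma^2/2}$, and for fixed $\gamma$ it equals $e^{\chi\gamma^2/2+O(N^{-1/2})}$. By dominated convergence its mean is $(1-\chi)^{-1/2}+o(1)$. This proves the second claim.

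For the first claim, expand $\det(X+i\epsilon)$ in cycles. Split the factor of each fixed point and each transposition into its mean and its fluctuation, and sum over the means. The result is a sum over families of disjoint loops, edges and unoriented cycles of length at least three, with respective weights
$$-W_{jj},\qquad -(W_{jl}^2-\tau),\qquad -2\prod_{jl\in\text{cycle}}W_{jl}.$$
A family covering the set $S$ is multiplied by $E_S$.

Different families give different products of Hermite polynomials, so they are orthogonal. The three weights have mean squares $2\tau$, $2\tau^2$ and $4\tau^{\rm length}$, that is, $2\tau^{\rm length}$ per cyclic permutation. The sum of $2^{\#\rm cycles}$ over permutations of $r$ points is $(r+1)!$. Hence
$$\langle|\det(X+i\epsilon)|^2\rangle=\sum_S(|S|+1)!\,\tau^{|S|}\,|E_S|^2. \tag{7}$$

In (6) use $|b_j+i\epsilon+i\zeta|\le(1+\epsilon)|b_j+i\zeta|$, then the arithmetic–geometric mean inequality and $\chi\le1$:
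$$|E_S|\le(1+\epsilon)^N\,\mathcal D\,\big\langle(1+\zeta^2/t)^{N/2}\big\rangle\prod_{j\in S}b_j^{-1}.$$
The mean equals $\sqrt{N/2\pi}\int[(1+y^2)e^{-y^2}]^{N/2}dy\le K\sqrt N$. Finally,
$$\sum_S(|S|+1)!\,\tau^{|S|}\prod_{j\in S}b_j^{-2}\le\sum_{r=0}^N(r+1)\chi^r\le(N+1)^2.\qquad\square$$

Appendix A transfers Lemma 1 to $A$. Put $n=m/|m|$, $P=1-nn^{\mathsf T}$ and $u=P(m/k-(p-1)x)/|m|$, where $m/k$ is taken componentwise. Given $R$, call $m$ *regular* if $\max_i|x_i|\le R$ and each of $q$, $|u|$ and $|t\,\overline{k^2}-1|$ is at least $1/R$.

**Lemma 2.** *Wherever $V$ is nonsingular, $An$ is nonrandom and*
$$\langle|\det A|\rangle\le\mathcal D\,\min(1,N^{1/4}|An|)\,\exp\big(KN^{3/4}+\tfrac12N^{-1/4}\Gamma\big). \tag{8}$$
*Uniformly over regular points, $\langle|\det A|\rangle\ge e^{-o(N)}\mathcal D$.*

Appendix B disposes of the neighborhood of the origin.

**Lemma 3.** *For every $\epsilon>0$ there is $\eta>0$ such that, for large $N$, the mean number of solutions with $0<q\le\eta$ is at most $e^{\epsilon N}$.*

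The function of Rieger [3] is
$$\Phi(q,\Delta,B,\hat q)=-q\hat q-(B+\Delta)(1-q)+\frac{B^2-\Delta^2}{2t}+\ln I,$$
$$I=\int_{-1}^1\frac{dm}{\sqrt{2\pi s}}\Big(\frac1{1-m^2}+B\Big)\exp\Big\{-\frac{(\tanh^{-1}m-\Delta m)^2}{2s}+\hat qm^2\Big\}.$$
We set
$$\Sigma(q,\Delta)=\inf_{B\ge0,\ \hat q\in\mathbb R}\Phi(q,\Delta,B,\hat q).$$
For $0<q<1$, the bound $I\ge I|_{B=0}$ shows that $\Phi\to\infty$ as $B+|\hat q|\to\infty$, locally uniformly in $(\beta,q,\Delta)$. So the infimum is attained and is continuous in these variables. At $q=1$ it is $-\infty$, as one sees by letting $\hat q\to\infty$.

**Theorem.** *For $p\ge2$ and $T>0$,*
$$\alpha(T):=\lim_{N\to\infty}\frac1N\ln\langle N_s\rangle=\max\Big\{0,\ \sup_{0<q<1,\ \Delta\in\mathbb R}\Sigma(q,\Delta)\Big\}. \tag{9}$$
*For $0<q_1<q_2\le1$, the mean number of solutions with $q_1<q<q_2$ has exponential rate $\sup_{q_1<q<q_2,\,\Delta}\Sigma$.*

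*Proof.* Since $m=0$ is always a solution, (9) follows from Lemma 3 and the second statement, which we now prove.

For $q\ge q_1$, Appendix A gives $V=(1+O(1/N))(s+t\,mm^{\mathsf T}/N)$ as quadratic forms. Thus $\det V=e^{O(1)}s^N$, and completing a square gives
$$\Gamma=(1+O(1/N))\min_\Delta\Big\{\frac{|x-\Delta m|^2}{s}+\frac{N(\Delta+\kappa)^2}{t}\Big\}.$$
We change variables by $dm=\prod_ik_i\,dx$. By (5), (8) and $|g|\ge|x|$, the density in $x$ is at most $e^{KN-c|x|^2}$. We may therefore discard the region $|x|^2>R'N$ for a large constant $R'$.

On the rest, $\Gamma=O(N)$ and the minimizing $\Delta$ is bounded. So (2) becomes
$$\rho(m)\,dm\le e^{o(N)}\max_\Delta\min_{B\ge0}\prod_i\phi(x_i)\,dx, \tag{10}$$
with equality up to a factor $e^{o(N)}$ at regular points. Here, with $m=\tanh x$ and $k=1-m^2$,
$$\phi(x)=\frac{1+Bk}{\sqrt{2\pi s}}\exp\Big\{-\frac{(x-\Delta m)^2}{2s}+\hat q(m^2-q)-(B+\Delta)(1-q)+\frac{B^2-\Delta^2}{2t}\Big\}.$$
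The parameter $\hat q$ is arbitrary, since it cancels in the product, and $\int\phi\,dx=e^\Phi$.

*Upper bound.* Let $a$ exceed the claimed rate. Each point $(q,\Delta)$ of the relevant compact rectangle has a pair $(B,\hat q)$ with $\Phi<a$. Keep that pair fixed. By dominated convergence the point has a neighborhood $U$ with $\int\sup_U\phi\,dx<e^a$. Finitely many such neighborhoods cover the rectangle, and each contributes at most $e^{Na+o(N)}$ to the integral of (10).

*Lower bound.* Let $\nu$ be a probability density in $x$ with finite entropy and variance, and write $\nu[\cdot]$ for its averages. Put $q=\nu[m^2]$, define $F_\nu$ by (3) with $\nu$ in place of the site average, and let
$$\begin{aligned}\Psi(\nu,\Delta)&=\min_{B\ge0}\nu[\ln(\phi/\nu)]\\&=-\nu[\ln\nu]-\tfrac12\ln2\pi s-\frac{\nu[(x-\Delta m)^2]}{2s}-\Delta(1-q)-\frac{\Delta^2}{2t}+\min F_\nu .\end{aligned}$$
We claim that
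$$\Sigma(q,\Delta)=\max_{\nu:\ \nu[m^2]=q}\Psi(\nu,\Delta). \tag{11}$$
Jensen's inequality gives $\Phi\ge\nu[\ln(\phi/\nu)]\ge\Psi$. Conversely, take a minimizer $(B,\hat q)$ of $\Phi$ and let $\nu=e^{-\Phi}\phi$. The equation $\partial_{\hat q}\Phi=0$ says that $\nu[m^2]=q$. If $B>0$, then $F_\nu'(B)=\partial_B\Phi=0$. If $B=0$, raising both $B$ and $\hat q$ by $\epsilon$ changes $\Phi$ by
$$\frac{\epsilon^2}{2t}+\ln\nu[(1+\epsilon k)e^{-\epsilon k}]=\frac{\epsilon^2}2\Big(\frac1t-\nu[k^2]\Big)+O(\epsilon^3),$$
so $t\,\nu[k^2]\le1$. In both cases $B$ minimizes $F_\nu$, and $\Psi=\Phi$. This proves (11).

Fix $q\in(q_1,q_2)$ and $\Delta$, and restrict the maximizing $\nu$ to a long bounded interval. Then mix in a small weight of a bounded, compactly supported density for which $t\,\nu[k^2]<1$. This quantity is a polynomial in the weight, so we can arrange that it differs from $1$. These steps change $q$ and $\Psi$ arbitrarily little.

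Now draw $x_1,\dots,x_N$ independently from $\nu$. The limit of $|u|$ is positive, because $m/k$, $x$ and $m$ are linearly independent analytic functions of $x$. By the law of large numbers, with probability tending to one the point is regular for a suitable $R$, and
$$\min_{B\ge0}\prod_i\phi(x_i)\ge e^{N\Psi(\nu,\Delta)-o(N)}\prod_i\nu(x_i).$$
Only the bounded range $B\le\kappa$ matters here, by (4). Integrating the equality case of (10) over this event gives the lower bound. $\square$

Equality in Jensen's inequality and the uniqueness of the minimizer of $F_\nu$ show that the minimizing pair $(B,\hat q)$ is unique. By the envelope theorem, a maximum of $\Sigma$ is then a stationary point of $\Phi$ in all four variables, as in [3]. It lies on the branch $B=0$ adopted there exactly when $t\,\nu[k^2]\le1$, the criterion proposed in [4].

## III. Results

We need three bounds on $\Sigma$. Choose $B=\kappa$, put $v=(\Delta+\kappa)/\sqrt s$, and substitute $w=(x+\kappa m)/\sqrt s$. For every $\hat q$,
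$$\Sigma\le-\frac{qv^2}{2(p-1)}+\ln\int\frac{dw}{\sqrt{2\pi}}\,e^{-(w-vm)^2/2+\hat q(m^2-q)}. \tag{12}$$
Here $m$ has the sign of $w$, and $|m|\le\min(1,\sqrt s\,|w|/\kappa)$. Taking $\hat q=0$ gives $\Sigma\le0$ for $v\le0$, and in general
$$\Sigma\le-\frac{qv^2}{2(p-1)}+\ln(1+|v|). \tag{13}$$
In (11), use $\min F_\nu\le0$ and bound the entropy by that of a Gaussian. Maximizing over $\Delta$ and writing $r=\nu[x^2]/s$, we obtain
$$\Sigma\le\frac t2+\sup_{r\ge(p-1)/t}\Big\{\frac12\ln(er)-\frac r{2p}\Big\}. \tag{14}$$
This tends to $-\infty$ as $t\to0$.

**Zero temperature.** *Let $\mathcal N$ be the standard normal distribution function. For every $\eta\in(0,1)$,*
$$\lim_{T\to0}\ \sup_{q>\eta,\ \Delta}\Sigma=\alpha_0:=\max_v\Big\{\ln\big(2\mathcal N(v)\big)-\frac{v^2}{2(p-1)}\Big\}>0. \tag{15}$$
This is the value of Gross and Mézard [18].

For the upper bound, (13) lets us assume that $v\ge0$ is bounded. On $\eta\le q\le1-\epsilon$ we have $\sqrt s/\kappa\to0$, so (12) with $\hat q=0$ gives $\Sigma\le o(1)$. For $q\ge1-\epsilon$, take $\hat q=v^2/2$. The exponent in (12) is then at most $-(|w|-v)^2/2+\epsilon v^2/2$, and $\Sigma\le\alpha_0+\epsilon v^2$.

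For the lower bound, let $w$ be normal with mean $v$ and variance one, conditioned on $w>\epsilon$. Let $\nu$ be the symmetric law of $\pm\sqrt\mu\,w$, and take $\Delta=v\sqrt\mu$. On its support $k\le4e^{-2\epsilon\sqrt\mu}$. As $\mu\to\infty$, Plefka's condition therefore holds and
$$\Psi(\nu,\Delta)=\ln\big(2\mathcal N(v-\epsilon)\big)-\frac{v^2}{2(p-1)}+o(1). \tag{16}$$
Letting $\epsilon\to0$ proves (15).

**The transition.** *For $p>2$ the temperature $T_c=\sup\{T:\alpha(T)>0\}$ is positive and finite, and $\alpha$ is continuous on $(0,\infty)$. Near $T_c$, the values of $q$ at which $\Sigma\ge0$ are bounded away from zero.*

Indeed, $\alpha=0$ at high temperature by (14), and $\alpha>0$ at low temperature by (15). Let $T$ range over a compact interval. Since $t\to0$ as $q\to0$, the bounds (13) and (14) confine $\{\Sigma\ge0\}$ to a fixed compact subset of $(0,1]\times\mathbb R$.

On this set $\max(\Sigma,0)$ is jointly continuous in $(T,q,\Delta)$. At $q=1$ this holds because $\Sigma$ is upper semicontinuous and equals $-\infty$ there. So its maximum $\alpha(T)$ is continuous.

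Exponentially many solutions thus appear at a nonzero self-overlap. The jump of $\alpha$ reported in [3], which was obtained by following a saddle point numerically, does not occur for the mean number of solutions.

**Large $p$.** *For every fixed $T>0$, $\alpha(T)\to\ln2$ as $p\to\infty$.*

The estimate (16) remains valid, because $\mu\propto p$ and $e^{-2\epsilon\sqrt\mu}$ decays faster than any power of $p$. Taking $v$ large gives $\liminf\alpha\ge\ln2$.

Conversely, for large $p$ the bound (14) is negative when $t\le1/p$. So only $1-q=O(p^{-1}\ln p)$ matters, and by (13) only $0\le v\le\sqrt p\ln p$. Take $\hat q=p^{3/4}$ in (12), so that $\hat q(m^2-q)=o(1)-\hat qk$. The region $k>p^{-2/3}$ contributes $O((1+v)e^{-p^{1/12}})$ to the integral. On its complement $|w-vm|\ge\big||w|-v\big|-o(1)$, so the contribution is at most $2+o(1)$.

This agrees with the random energy model value given in [3] below $T=(2\sqrt{\ln2})^{-1}$. Above that temperature the limit is still $\ln2$, rather than the value zero inferred there.

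## IV. Discussion

The formula of [3] holds at every temperature once its saddle point is read as a maximum over $(q,\Delta)$ of a minimum over $(B,\hat q)$. The identities (6) and (7) replace both the replica calculation and the spectral analysis of earlier rigorous work. They suffice because the Onsager term always provides a real solution of (4).

The cutoff $q>\eta$ in (15) cannot be dropped for large $p$. For $p>2$, let $\nu$ be a centered Gaussian of variance $\epsilon$, choose $\beta$ so that $t=1$, and take $\Delta=(p-2)/p$. Plefka's condition holds. As $\epsilon\to0$ we have $T\to0$ and
$$\Psi\to\tfrac12\ln(p-1)-\frac{p-2}p .$$
This is the total complexity of the spherical model [19], and it exceeds $\ln2$ for $p\ge27$. For such $p$, weakly magnetized solutions dominate $\langle N_s\rangle$ at very low temperature.

We have not proved that the global maximum always has $B=0$. This is an ansatz in [3], and (9) does not need it. Nor have we proved that $\alpha>0$ on the whole interval $(0,T_c)$. As in [3], the quantity computed is $\ln\langle N_s\rangle$ rather than $\langle\ln N_s\rangle$.

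## Appendix A

Here we prove Lemma 2. The norm $\|\cdot\|$ is the Frobenius norm. Realize $h$ as the part with distinct indices of
$$\tilde h(m)=\frac{\beta}{\sqrt{2N^{p-1}}}\sum_{i_1,\dots,i_p}\gamma_{i_1\dots i_p}m_{i_1}\cdots m_{i_p},$$
where the $\gamma$'s are independent standard Gaussians. The remainder $h'=\tilde h-h$ is independent of $h$. Write $H,H',\tilde H$ for the three Hessians at $m$.

The covariance of $\tilde h$ is $\frac12\beta^2N(m\cdot m'/N)^p$. Differentiation shows that $\nabla\tilde h$ has covariance $s+t\,mm^{\mathsf T}/N$, and that $P\tilde HP$ is independent of $\nabla\tilde h$ and has the law of $PWP$. We take $PWP=P\tilde HP$ and draw the rest of $W$ independently.

For symmetric $U$ and for $Z=H,H',W$,
$$\mathrm{Var}(\mathrm{tr}\,UZ)\le K\|U\|^2/N, \tag{A1}$$
$$\mathrm{Var}(v\cdot\nabla h')\le\frac KN|v|^2,\qquad 
\mathrm{Var}(\mathrm{tr}\,UH')\le\frac KN\sum_iU_{ii}^2+\frac K{N^2}\|U\|^2. \tag{A2}$$
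These follow by summing squared coefficients and using $|m_i|\le1$. For (A2), fix one index or two distinct indices: only a fraction $O(1/N)$ of the completions contains a repetition. The first bound in (A2) gives the approximation of $V$ used in Section II.

Let $\Lambda$ be the linear map with $\langle H\mid\nabla h\rangle=\Lambda(\nabla h)$, so that
$$\mathrm{tr}\,U\Lambda(v)=\mathrm{Cov}(\mathrm{tr}\,UH,\ \nabla h\cdot V^{-1}v). \tag{A3}$$
With $\kappa'=d\kappa/dq$, the conditioned Jacobian is
$$A=D+2q\kappa'nn^{\mathsf T}-H+\Lambda(\nabla h)-\Lambda(g).$$
Euler's identity $Hm=(p-1)\nabla h$ gives
$$Am=Dm+2q\kappa'm-(p-1)g,\qquad PAn=u. \tag{A4}$$

By (A1) and (A3), $\|\Lambda(g)\|\le K\sqrt{\Gamma/N}$. The random part of $A-X$ is $(W-\tilde H)+\Lambda(\nabla h)+H'$, and each of these terms satisfies (A1). Each also has bounded mean square norm: the first two lie in spaces of dimension at most $N$, and the third obeys (A2). Concentration yields, for $\lambda\ge0$,
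$$\langle e^{\lambda\|A-X\|}\rangle\le\exp\{K\lambda(1+\sqrt{\Gamma/N})+K\lambda^2/N\}. \tag{A5}$$
We also use
$$|\det(L+E)|\le|\det L|\exp\big(\sqrt N\,\|L^{-1}\|_{\rm op}\|E\|\big). \tag{A6}$$
This holds because the moduli of the eigenvalues of $L^{-1}E$ sum to at most $\sqrt N\|L^{-1}E\|$.

*Upper bound.* Let $\epsilon=N^{-1/4}$. The symmetric matrix $A$ has an eigenvalue of modulus at most $|An|$. Hence
$$|\det A|\le\min(1,|An|/\epsilon)\,|\det(A+i\epsilon)|,$$
and by (A6),
$$|\det(A+i\epsilon)|\le|\det(X+i\epsilon)|\,e^{N^{3/4}\|A-X\|}.$$
Now apply Cauchy–Schwarz, Lemma 1 and (A5). Since $KN^{1/4}\sqrt\Gamma\le\frac12N^{-1/4}\Gamma+\frac12K^2N^{3/4}$, we obtain (8).

*Lower bound.* Let $m$ be regular. Then $\Gamma=O(N)$, $|An|=O(1)$ and $u_i=O(N^{-1/2})$. Also $\chi\le1-\delta$ for some $\delta=\delta(R)\in(0,1)$. This is clear if $B_*=0$. Otherwise (3) gives $B_*\ge1/R$ and $\chi\le1/(1+B_*\min_ik_i)$.

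Let $M$ be $PAP$ acting on $m^\perp$. Then
$$\det A=\sigma\det M,\qquad \sigma=n\cdot An-u\cdot M^{-1}u.$$
We show that $M$ is positive definite and that $\sigma$ is not too small. Write
$$M=PDP-P\Lambda(g)P-Y,\qquad PWP=Y+Y',$$
where $Y=P(H-\Lambda(\nabla h))P$ and $Y'=P(H'+\Lambda(\nabla h))P$ are independent.

Since $P\tilde HP$ is independent of $\nabla\tilde h$, for $U=PUP$ the covariance (A3) equals $-\mathrm{Cov}(\mathrm{tr}\,UH',\nabla h'\cdot V^{-1}v)$. By (A1) and (A2),
$$\|P\Lambda(v)P\|\le K|v|/N. \tag{A7}$$
In particular $\|P\Lambda(g)P\|=O(N^{-1/2})$.

For unit vectors $v,w\perp m$,
$$\mathrm{Var}(v\cdot Yv-w\cdot Yw)\le\mathrm{Var}(v\cdot Wv-w\cdot Ww)\le4\tau|v-w|^2.$$
Let $\gamma$ be a standard Gaussian vector and $r=\delta/2$. The Sudakov–Fernique inequality, completion of squares and (4) give
$$\begin{aligned}\big\langle\max_v v\cdot(Y-D)v\big\rangle&\le\big\langle\max_v(2\sqrt\tau\,\gamma\cdot v-v\cdot Dv)\big\rangle\\&\le t\,\overline{(b-r)^{-1}}-z-r\le-r\Big(1-\frac\chi{1-r}\Big)\le-c.\end{aligned}$$
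By concentration, the event $\Omega_0=\{M\succeq c,\ u\cdot Mu\le K\}$ has probability $1-O(e^{-cN})$.

Next put $\zeta=u\cdot Yu$ and $Q=\langle\zeta Y\rangle/\langle\zeta^2\rangle$, so that $Y-\zeta Q$ is independent of $\zeta$. We have $\langle(u\cdot Wu)PWP\rangle=2\tau uu^{\mathsf T}$, while $\mathrm{Var}(u\cdot Y'u)=O(N^{-2})$ by (A2) and (A7). Subtracting the contribution of $Y'$ and using (A1), we find
$$\langle\zeta^2\rangle=2\tau|u|^4+O(N^{-2}),\qquad \big\|Q-uu^{\mathsf T}/|u|^4\big\|=O(N^{-1/2}).$$
For fixed $Y-\zeta Q$, the event $\Omega_0$ is an interval of values of $\zeta$. On it
$$-\frac{d\sigma}{d\zeta}=\frac{(u\cdot M^{-1}u)^2}{|u|^4}+O(N^{-1/2})\ge c,$$
because $(u\cdot M^{-1}u)(u\cdot Mu)\ge|u|^4$. The density of $\zeta$ is $O(\sqrt N)$. So the part of $\Omega_0$ on which $|\sigma|<N^{-4}$ has probability $O(N^{-7/2})$.

Let $\Omega$ be the part of $\Omega_0$ on which $|\sigma|\ge N^{-4}$ and $\|A-X\|\le K$. By (A5), its complement has probability $O(N^{-7/2})$. On $\Omega$ we have $\|X-M-nn^{\mathsf T}\|=O(1)$, so (A6) gives
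$$|\det X|\le e^{K\sqrt N}\det M\le N^4e^{K\sqrt N}|\det A|.$$
Both parts of Lemma 1, with Cauchy–Schwarz on the complement of $\Omega$, now give
$$\mathcal D/2\le\langle|\det X|\rangle\le N^4e^{K\sqrt N}\langle|\det A|\rangle+O(N^{-1/4})\,\mathcal D.\qquad\square$$

## Appendix B

Here we treat the degeneracy of $V$ and prove Lemma 3. Write $m_S=\prod_{i\in S}m_i$ and $a=\beta^2p!/(2N^{p-1})$, so that
$$V=a\sum_{|S|=p}\nabla m_S\,\nabla m_S^{\mathsf T}.$$

For $N\ge2p$, almost surely every nonzero solution has at least $p+1$ nonzero coordinates. To see this, let $S$ be its support. If $|S|<p$, then $\partial_ih=0\ne g_i$ for $i\in S$. If $|S|=p$, the equations at sites $j\notin S$ say that the Gaussian matrix $(J_{S-i+j})_{j\notin S,\,i\in S}$ annihilates a nonzero vector. This has probability zero.

Order the coordinates by decreasing modulus, and let $\theta=|m_{p+1}/m_1|>0$. Let $e_r$ be the elementary symmetric polynomials in the $m_i^2$, with superscripts marking omitted variables. Put
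$$s_0=ae_{p-1}\le s,\qquad c_i=am_i^2e_{p-2}^{(i)}.$$
Then $V_{ii}=s_0-c_i$. For $i\ne j$ we have $V_{ij}=am_im_je^{(ij)}_{p-2}$, so $V_{ij}^2\le c_ic_j$. Hence
$$\|V-s_0\|\le\sum_ic_i=(p-1)s_0. \tag{B1}$$

To bound the least eigenvalue of $V/s_0$, normalize $|m_1|=1$ by homogeneity. For a vector $v$, let $\ell=\max_S|v\cdot\nabla m_S|$. The $p$-subsets $S$ of $\{1,\dots,p+1\}$ give $|\sum_{i\in S}v_i/m_i|\le\ell\theta^{-p}$, and hence $|v_i/m_i|\le3\ell\theta^{-p}$ for $i\le p+1$. The sets $\{1,\dots,p-1,j\}$ then give $|v_j|\le K\ell\theta^{-p}$ for every other $j$.

Since $v\cdot Vv\ge a\ell^2$ and $s_0\le aN^{p-1}$, we obtain $V\succeq cN^{-p}\theta^{2p}s_0$. In particular $V$ is nonsingular.

By (B1), at most $4p^2$ eigenvalues of $V/s_0$ lie below $1/2$. The others satisfy $\ln y\ge-2|y-1|$, so their product is at least $e^{-2p\sqrt N}$. Also $V\preceq ps_0$. Therefore
$$\det V\ge e^{-o(N)}\theta^{8p^3}s_0^N,\qquad \Gamma\ge\frac{|g|^2}{ps_0}. \tag{B2}$$
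The average of $\theta^{-4p^3}$ over a sphere is at most a power of $N$. Indeed, $\theta$ has the same law as for a standard Gaussian vector, and for that vector $\mathrm{Prob}(|m_{p+1}|<y)\le N^py^{N-p}$.

Insert (8) and (B2) in (2), and put $\lambda=1-N^{-1/4}$. In the factor $s_0^{-N/2}e^{-\lambda|g|^2/2ps_0}$ we may replace $s_0$ by $s$. For $p=2$ they are equal. For $p>2$ and small $q$, the factor increases with $s_0$ up to $s$, because $|g|^2\ge Nq$ and $s/q$ is small.

We also have, for any $B\ge0$,
$$|g|^2\ge(1+\kappa)^2Nq+(|x|^2-Nq),\qquad 
\mathcal D\le e^{N(\kappa-B)^2/2t}(1+B)^Ne^{|x|^2}.$$
For small $q$ we have $\lambda/(2ps)\ge1$, so the terms in $|x|^2-Nq\ge0$ can be dropped. The shell of overlap $q$ has volume at most $N(2\pi eq)^{N/2}dq/q$. The mean number of solutions with $0<q\le\eta$ is therefore at most
$$e^{o(N)}\int_0^\eta\frac{dq}q\,\omega(q)\,e^{N\psi(q)},$$
where $\omega(q)$ is the supremum of $\min(1,N^{1/4}|An|)$ on the shell and
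$$\psi=q+\frac12\ln\frac{e(p-1)}t-\lambda\frac{(p-1)(1+\kappa)^2}{2pt}+\frac{(\kappa-B)^2}{2t}+\ln(1+B).$$

For $p>2$, take $B=0$. Since $t\propto q^{p-2}$, we have $\psi\le\ln q$ for small $q$, and the integral is at most $1$.

For $p=2$, (A4) reads $Am=m/k-x+2q\kappa'm$. This gives $|An|\le KNq$ when $Nq\le1/4$, and so $\omega(q)\le KN^2q$ for all $q$. Here $t=\beta^2$ is constant. With $B=\max(t-1,0)$,
$$\psi\longrightarrow-\tfrac12\,|\sinh(\ln t)-\ln t|\le0\qquad\text{as }q\to0,\ N\to\infty .$$
In both cases Lemma 3 follows. $\square$

## References

1. D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. **35**, 593 (1977).
2. A. J. Bray and M. A. Moore, J. Phys. C **13**, L469 (1980).
3. H. Rieger, Phys. Rev. B **46**, 14655 (1992).
4. A. Crisanti, L. Leuzzi and T. Rizzo, arXiv:cond-mat/0406649.
5. Z. Fan, S. Mei and A. Montanari, arXiv:1808.07890.
6. D. Belius, F. Concetti and G. Genovese, arXiv:2401.08529.
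7. G. Ben Arous, P. Bourgade and B. McKenna, arXiv:2105.05000.
8. J. Boursier, arXiv:2604.20660.
9. B. McKenna and Q. Wu, arXiv:2611.08374.
10. P. J. Forrester, arXiv:1203.5838, Proposition 1.
11. T. Tao and V. Vu, arXiv:1111.6300.
12. F. Koehler and P. K. Leung, arXiv:2611.30883, Proposition 6.1.
13. M. Celentano, arXiv:2208.09550.
14. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Theorem 6.2 and Proposition 6.5.
15. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013), Theorem 5.5.
16. R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Theorem 2.2.3.
17. T. Plefka, J. Phys. A **15**, 1971 (1982).
18. D. J. Gross and M. Mézard, Nucl. Phys. B **240**, 431 (1984).
19. A. Auffinger, G. Ben Arous and J. Černý, arXiv:1003.1129.
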